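\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{High-dimensional Asymptotics of Nonlinear VAEs:\\
Exact Threshold of Signal Recovery and Finite-Sample Rate-Distortion Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ichikawa and Hukushima used the replica method to predict how a linear variational autoencoder (VAE) behaves when the number of samples is proportional to the dimension. We solve the corresponding problem rigorously for arbitrary nonlinear encoders and decoders. The only architectural restriction is that the width of the decoder's last hidden layer diverges more slowly than the logarithm of the sample size. For Gaussian data, the optimal objective is to leading order an explicit function of the sample spectrum. For spiked covariance data we obtain the rate, the distortion and the recovered signal in closed form. Above the spectral detection threshold, the signal is lost exactly when beta reaches the top population eigenvalue, whatever the dataset size. We also solve the original linear model with weight decay at every finite size.
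\end{abstract}

\section{Introduction}

A VAE \cite{kingma} is trained to balance a reconstruction error, the \emph{distortion}, against an information cost, the \emph{rate} \cite{alemi}. The balance is set by a weight $\beta$ \cite{higgins}. When $\beta$ is too large, the latent variable stops describing the data. This failure is called posterior collapse.

Ichikawa and Hukushima \cite{IH} asked how this trade-off depends on the ratio $\alpha=n/d$ of sample size to dimension. Their main result (Claim 5.2) expresses the summary statistics of the trained model through a finite-dimensional extremum problem. For signal strength $\rho$ and noise strength $\eta$, they deduce that as $\alpha\to\infty$ the collapse threshold tends to $\rho+\eta$ and the rate-distortion (RD) curve tends to that of a Gaussian source. The derivation is heuristic and concerns linear networks of fixed latent dimension. For nonlinear networks they give experimental evidence.

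\paragraph{Contributions}
We remove the linearity and give proofs. Let $m$ be the width of the decoder's last hidden layer.
\begin{itemize}
\item For $1\ll m\ll\log n$ and Gaussian data with general covariance, we determine the optimum over all encoders and decoders up to $o(m)$ (Theorem~\ref{thm:main}). The same formula gives an achievable value for non-Gaussian data. It fails when $m\gg\log n$.
\item For spiked data, the rate, the distortion and the summary statistics of every near-optimal VAE have explicit limits (Theorem~\ref{thm:scm}). The energy recovered per signal direction is
\[
(\rho+\eta-\beta)_+\Big(1-\frac{\eta^2}{\alpha\rho^2}\Big)_+ .
\]
Thus the threshold $\rho+\eta$, which is a large-$\alpha$ limit for linear VAEs, is exact at finite $\alpha$ for nonlinear ones.
\item For the linear VAE with weight decay, we find the global minimizers at finite size and deduce the limits sought in Claim 5.2 of \cite{IH} in closed form (Theorem~\ref{thm:lin}).
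\end{itemize}

\paragraph{Notation}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\preceq$ for the semidefinite order, and $a_+=\max(a,0)$. A scalar added to a matrix multiplies the identity. Logarithms are natural. Limits and $o(\cdot)$ terms for random quantities are in probability.

\section{Related work}

\paragraph{Linear VAEs}
Without weight decay, the global minimizers of linear VAEs are known in terms of principal components \cite{dai,lucas,wang}. Theorem~\ref{thm:lin} extends that calculation to the regularized objective of \cite{IH} and combines it with the classical spectral transition \cite{baik,paul,bgn}.

\paragraph{Nonlinear VAEs}
Li et al.\ \cite{li} and Doutsas and Figliuzzi \cite{doutsas} derive spectral thresholds for the local stability of the collapsed state. We study the global optimum, including what a nonlinear model gains by fitting sampling noise.

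\paragraph{High-dimensional asymptotics of non-convex problems}
Optimizing over a fixed number of projections of Gaussian data is a spin glass problem. Montanari and Zhou gave bounds and predicted a Parisi formula \cite{mz1,mz2}. Rigorous progress includes replica-symmetric formulae under a stability condition \cite{vilucchio}, Kac--Rice analyses \cite{saeed}, a matrix Gordon inequality \cite{gordon}, and the free energy of the spherical perceptron \cite{openai}. These works fix the loss and the number of projections. Here the number of projections diverges, and the loss varies with networks that are themselves optimized. We use none of these results.

\paragraph{Origin of the tools}
The function in Eq.~\eqref{eq:J} is the known exponent of a low-rank spherical integral \cite{gm,gh,hk}. Our contribution is to show that it is the optimum of a VAE. The construction uses random periodic coverings in the manner of Erd\H{o}s and Rogers \cite{er}, and sequential rounding along a triangular factor as in the algorithms of Babai \cite{babai} and Klein \cite{klein}.

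\section{Background}

\subsection{Variational autoencoders}
A VAE has a prior $p=\mathcal N(0,I_k)$, an encoder $q(\cdot|x)$ and a decoder $\mathcal N(f(z),I_d)$. Another fixed decoder variance only rescales the hyperparameters. Given data $x_1,\dots,x_n\in\R^d$, let $\Eh$ denote the average over a uniform index $\mu$, with $x=x_\mu$ and $z\sim q(\cdot|x_\mu)$. Up to a constant, the training objective is $D+\beta R$, where
\[
D=\tfrac12\Eh|x-f(z)|^2,\qquad R=\Eh\,\KL[q(\cdot|x)\|p].
\]

\subsection{Information-theoretic interpretation of VAEs}
The rate bounds the information that $z$ carries about the sample. Varying $\beta$ traces the RD curve \cite{alemi}. The collapsed model $q=p$, $f=0$ has rate zero and distortion $D_0=\frac12\Eh|x|^2$, which serves as our baseline.

\section{Setting}

\paragraph{Data model}
Let $X\in\R^{n\times d}$ have rows $x_\mu$. Our main example is the spiked covariance model (SCM)
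\[
x_\mu=\sqrt\rho\,W^*c_\mu+\sqrt\eta\,g_\mu,\qquad \rho,\eta>0,
\]
where $W^*\in\R^{d\times k^*}$ has orthonormal columns and all $c_\mu,g_\mu$ are independent standard Gaussian vectors. We write $P=W^*W^{*\top}$. The factors $d^{-1/2}$ of \cite{IH} are absorbed into the weights throughout.

\paragraph{Spectrum of the dataset}
Let $s_1\ge\dots\ge s_n\ge0$ be the eigenvalues of $K=XX^\top/n$, with orthonormal eigenvectors $u_l$. The covariance $S=X^\top X/n$ has the same nonzero eigenvalues. Let $K'$ be $K$ with its $m$ largest eigenvalues replaced by zero.

\paragraph{VAE model}
A \emph{VAE of width $m$} has an arbitrary encoder and a decoder mean
\[
f(z)=W\phi(z),\qquad W\in\R^{d\times m},\quad \phi:\R^k\to\R^m\ \text{measurable}.
\]
This covers networks of any depth that end in a linear layer. The latent dimension $k\ge1$ is arbitrary. The \emph{linear VAE} has $m=k$, $\phi(z)=z$ and $q(\cdot|x)=\mathcal N(V^\top x,\Delta)$ with $\Delta$ diagonal.

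\paragraph{Training algorithm}
We study global optimization, and set
\[
F_m=\inf\,(D+\beta R)-D_0 ,
\]
with the infimum over VAEs of width $m$. A sequence of VAEs, chosen as functions of $X$, is \emph{near-optimal} if it attains the infimum up to $o(m)$. For the linear VAE we add the weight decay $\frac\tau2(\|W\|_F^2+\|V\|_F^2)$ with $\tau=\lambda d/n$, as in \cite{IH}. In the nonlinear class, penalizing the input and output weights does not change the infimum, because their scale can be moved into the inner layers.

\paragraph{Evaluation metrics}
Besides $R$ and $D$, we track the energy of the reconstruction and its part in the signal subspace:
\[
Q=\Eh|f(z)|^2,\qquad M=\Eh|Pf(z)|^2 .
\]
For an optimal linear VAE with $\lambda=0$, these are $\tr W^\top W$ and $\|W^\top W^*\|_F^2$. They therefore extend the summary statistics of \cite{IH}.

\paragraph{High-dimensional limit}
We let $n\to\infty$ with $\beta>0$ fixed. For the SCM we also assume $n/d\to\alpha\in(0,\infty)$ and $k^*=o(\sqrt n)$.

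\section{Asymptotic formulae}

All proofs are in Appendix~\ref{app}.

\begin{assumption}\label{asm}
The width satisfies $1\le m\le d$ and $m=o(\log n)$. There is a constant $B$ such that $s_1\le B$, with probability tending to one if the data are random.
\end{assumption}

For $l\le m$ define
\begin{equation}\label{eq:J}
J_l=\inf_{v>s_l}\Psi(v),\qquad
\Psi(v)=\frac12\Big[v-\beta-\frac\beta n\log\det\frac{v-K'}{\beta}\Big].
\end{equation}

\begin{theorem}[Asymptotics of nonlinear VAEs]\label{thm:main}
Suppose Assumption~\ref{asm} holds.
\begin{enumerate}
\item[(i)] If $m\to\infty$, then $F_m\le-\sum_{l\le m}J_l+o(m)$ for any data. This is achieved with a diagonal Gaussian encoder, for any $k\ge1$.
\item[(ii)] If the samples are i.i.d.\ $\mathcal N(0,\Sigma)$ for any covariance $\Sigma$, then $F_m\ge-\sum_{l\le m}J_l-o(m)$. Here $m$ may stay bounded.
\end{enumerate}
In particular, $F_m=-\sum_{l\le m}J_l+o(m)$ for Gaussian data when $1\ll m\ll\log n$.
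\end{theorem}

The idea is to view the hidden activations of all samples as a matrix $\Phi\in\R^{n\times m}$. Given $\Phi$, the best last layer projects $X$ onto the column span of $\Phi$. For Gaussian data, any fixed span is uniformly oriented relative to $K$, and a first moment bound gives (ii). For (i), we round the rows of $\Phi$ one at a time to a common codebook. Each rounding error is fed into the later rows, so that the columns align with the large eigenvalues of $K$.

For the SCM, put $b_e=\eta(1+\alpha^{-1/2})$, $b_0=\max\{\beta,b_e\}$ and $b_1=\max\{b_0,\rho+\eta\}$. For $b\ge b_e$ let
\begin{equation}\label{eq:vr}
v(b)=b+\frac{\eta b}{\alpha(b-\eta)},\qquad
r(b)=\frac12\log\frac b\beta+\frac1{2\alpha}\Big[\frac{\eta}{b-\eta}+\log\Big(1-\frac\eta b\Big)\Big].
\end{equation}

\begin{theorem}[Summary statistics]\label{thm:scm}
In the SCM, let $m\to\infty$, $m=o(\log n)$ and $\min(k^*,m)/m\to\kappa$. Every near-optimal sequence of VAEs satisfies
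\begin{align*}
R/m&\to\kappa\,r(b_1)+(1-\kappa)\,r(b_0),\\
Q/m&\to\kappa\,v(b_1)+(1-\kappa)\,v(b_0)-\beta,\\
M/m&\to\kappa\,(\rho+\eta-\beta)_+\big(1-\eta^2/(\alpha\rho^2)\big)_+ .
\end{align*}
Moreover, $D=D_0-Q/2+o(m)$ and
\begin{equation}\label{eq:den}
\Eh|f(z)-\sqrt\rho\,W^*c_\mu|^2=k^*\rho-\frac{2\rho}{\rho+\eta}M+Q+o(m).
\end{equation}
\end{theorem}

For the linear VAE, define for $q,s\ge0$
\[
h(q,s)=\beta\log\Big(1+\frac q\beta\Big)+\tau q-\frac{qs^2}{(q+\beta)s+\tau},\qquad h_*(s)=\min_{q\ge0}h(q,s),
\]
with $0/0=0$, and let $s_c=\inf\{s:h_*(s)<0\}$.

\begin{theorem}[Linear VAE with weight decay]\label{thm:lin}
Let $\lambda\ge0$.
\begin{enumerate}
\item[(i)] Suppose the $k$ largest eigenvalues of $S$ are positive and simple, with unit eigenvectors $a_l$. The minimum of the objective is $D_0+\frac12\sum_{l\le k}h_*(s_l)$. Up to signs and order, every minimizer has decoder columns $w_l=\sqrt{q_l}\,a_l$, where $q_l$ minimizes $h(\cdot,s_l)$.
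\item[(ii)] For $s\ne s_c$, the minimizer $q(s)$ of $h(\cdot,s)$ is unique. It is zero for $s<s_c$. For $s>s_c$ it is the largest root of
\begin{equation}\label{eq:cubic}
((q+\beta)s+\tau)^2\Big(\tau+\frac\beta{q+\beta}\Big)=s^2(\beta s+\tau).
\end{equation}
Let $s_0$ be the positive root of $s^2=(1+\tau)(\beta s+\tau)$. If $\beta(1+2\tau)s_0\ge\tau$, then $s_c=s_0$ and $q$ is continuous. Otherwise $s_c<s_0$ and $q$ jumps at $s_c$.
\item[(iii)] In the SCM with $k,k^*$ fixed, put $\bar s_l=v(\max\{b_e,\rho+\eta\})$ for $l\le k^*$ and $\bar s_l=v(b_e)$ for $l>k^*$. Evaluate $q$ and $s_c$ at $\tau=\lambda/\alpha$. If $\bar s_l\ne s_c$, then
\[
|w_l|^2\to q(\bar s_l),\qquad |Pw_l|^2\to\mathbf 1_{\{l\le k^*\}}\,\omega\,q(\bar s_l),\qquad
\omega=\frac{(1-\eta^2/(\alpha\rho^2))_+}{1+\eta/(\alpha\rho)} .
\]
\end{enumerate}
\end{theorem}

\section{Results}

We now compare the two models on the SCM. We take $\kappa=1$ for the nonlinear VAE and $k=k^*=1$ for the linear one.

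\subsection{Learning curve of signal recovery error}
For the linear VAE, the error used in \cite{IH} is $\varepsilon_g=|\sqrt\rho\,W^*-w_1|^2$. Choose the sign of $w_1$ so that its overlap with $W^*$ is nonnegative. If $\bar s_1\ne s_c$, then
\[
\varepsilon_g\to\rho-2\sqrt{\rho\,\omega\,q(\bar s_1)}+q(\bar s_1).
\]
This metric matches latent coordinates with signal coordinates, so it has no meaning for a general decoder. Eq.~\eqref{eq:den} instead compares each training reconstruction with its own clean signal.

\subsection{Phase diagram}
At leading order in $m$, the nonlinear VAE has two phases.
\begin{itemize}
\item \emph{Learning phase}: if $\beta<\rho+\eta$ and $\alpha>\eta^2/\rho^2$, then $M/m$ has a positive limit.
\item \emph{Overfitting phase}: otherwise $M/m\to0$, while $Q/m$ and $R/m$ have positive limits.
\end{itemize}
There is no phase of zero rate at finite $\alpha$. For $\beta\ge\max\{\rho+\eta,b_e\}$,
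\begin{equation}\label{eq:res}
\frac Rm\to\frac{t-1-\log t}{2\alpha}>0,\qquad \frac Qm\to\frac{\eta t}\alpha,\qquad t=\frac\beta{\beta-\eta}.
\end{equation}
These limits do not involve $\rho$. A positive training rate therefore does not show that any signal has been learned.

The linear VAE does collapse, namely when $\bar s_1<s_c$, and its boundary moves with $\alpha$. For $\lambda=0$ it is $\beta=\bar s_1>\rho+\eta$. For $\rho=\eta=\lambda=1$ and $\alpha>1$ it is $\beta=2-\frac1{2(\alpha+1)}$, which accounts for the long plateau found in \cite{IH}.

\subsection{Large dataset limit}
As $\alpha\to\infty$, the limit of $R/m$ tends to $\frac12(\log\frac{\rho+\eta}\beta)_+$. This is the rate in Claim 6.1 of \cite{IH}, now for nonlinear networks. Beyond the threshold, Eq.~\eqref{eq:res} shows that the remaining rate is exactly proportional to $1/\alpha$.

\subsection{RD curve}
Let $\mathsf D=(D-D_0+\frac12\sum_{l\le m}s_l)/m$ be the distortion per hidden unit in excess of that of rank-$m$ principal component analysis. In the learning phase $\mathsf D\to\beta/2$, and the limiting curve is
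\[
\frac Rm=\frac12\log\frac{\rho+\eta}{2\mathsf D}+\frac1{2\alpha}\Big[\frac\eta\rho-\log\Big(1+\frac\eta\rho\Big)\Big].
\]
The first term is the Gaussian curve of Claim 6.2 in \cite{IH}. The second is the entire effect of finite $\alpha$. For the linear VAE with $\lambda=0$, the second term is replaced by the larger quantity $\frac12\log(1+\frac\eta{\alpha\rho})$.

\subsection{Limits of the formula}
The scale $\log n$ in Assumption~\ref{asm} is the right one. Applying Lemma~\ref{lem:enc} to the principal component projections of the samples gives $F_m\le-\frac12\sum_{l\le m}s_l+O(\log n)$. In the SCM, the limit of $J_l$ decreases strictly in $\beta$, starting from the limit of $s_l/2$ (Appendix~\ref{app:scm}). Hence Theorem~\ref{thm:main}(ii) fails for $\log n\ll m\ll n$, where memorizing the samples is cheaper.

\section{Conclusion}
For slowly diverging width, the optimum of an otherwise unrestricted VAE on Gaussian data has a closed form. It yields the phase diagram and the RD curve at every sample complexity. The nonlinear results hold at leading order in $m$, so they resolve the signal only when $k^*$ is at least of order $m$. For bounded $m$ we prove only the lower bound on $F_m$. The window $m\asymp\log n$ and the behavior of gradient-based training remain open.

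\begin{thebibliography}{99}\small
\bibitem{kingma} D. Kingma and M. Welling. Auto-encoding variational Bayes. arXiv:1312.6114.
\bibitem{alemi} A. Alemi et al. Fixing a broken ELBO. \emph{ICML}, 2018.
\bibitem{higgins} I. Higgins et al. beta-VAE: Learning basic visual concepts with a constrained variational framework. \emph{ICLR}, 2017.
\bibitem{IH} Y. Ichikawa and K. Hukushima. High-dimensional asymptotics of VAEs: Threshold of posterior collapse and dataset-size dependence of rate-distortion curve. arXiv:2309.07663.
\bibitem{dai} B. Dai, Y. Wang, J. Aston, G. Hua and D. Wipf. Connections with robust PCA and the role of emergent sparsity in variational autoencoder models. \emph{JMLR}, 2018.
\bibitem{lucas} J. Lucas, G. Tucker, R. Grosse and M. Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. \emph{NeurIPS}, 2019.
\bibitem{wang} Z. Wang and L. Ziyin. Posterior collapse of a linear latent variable model. \emph{NeurIPS}, 2022.
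\bibitem{baik} J. Baik and J. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.}, 2006.
\bibitem{paul} D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica}, 2007.
\bibitem{bgn} F. Benaych-Georges and R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.}, 2011.
\bibitem{li} Z. Li, F. Zhang, Z. Zhang and Y. Chen. Posterior collapse as a phase transition in variational autoencoders. arXiv:2510.01621.
\bibitem{doutsas} D. Doutsas and B. Figliuzzi. Beyond Gaussian and Dirichlet $\beta$-VAEs: Critical thresholds for the local stability of posterior collapse. arXiv:2612.25602.
\bibitem{mz1} A. Montanari and K. Zhou. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526.
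\bibitem{mz2} A. Montanari and K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.
\bibitem{vilucchio} M. Vilucchio et al. Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula. arXiv:2502.20003.
\bibitem{saeed} A. Montanari and B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.
\bibitem{gordon} A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures. arXiv:2612.20278.
\bibitem{openai} OpenAI. The free energy of the spherical random perceptron. Preprint, 2026.
\bibitem{gm} A. Guionnet and M. Ma\"{\i}da. A Fourier view on the $R$-transform and related asymptotics of spherical integrals. \emph{J. Funct. Anal.}, 2005.
\bibitem{gh} A. Guionnet and J. Husson. Asymptotics of $k$ dimensional spherical integrals and applications. \emph{ALEA}, 2022.
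\bibitem{hk} J. Husson and J. Ko. Spherical integrals of sublinear rank. arXiv:2208.03642.
\bibitem{er} P. Erd\H{o}s and C. A. Rogers. Covering space with convex bodies. \emph{Acta Arith.}, 1962.
\bibitem{babai} L. Babai. On Lov\'asz' lattice reduction and the nearest lattice point problem. \emph{Combinatorica}, 1986.
\bibitem{klein} P. Klein. Finding the closest lattice vector when it's unusually close. \emph{SODA}, 2000.
\bibitem{bs} Z. Bai and J. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2010.
\end{thebibliography}

\appendix
\section{Derivation of Theorems}\label{app}

\subsection{Preliminaries}
In the proof of Theorem~\ref{thm:main} we work on the event $s_1\le B$. We fix $\delta\in(0,1)$, let $n\to\infty$, and then let $\delta\to0$. Constants $C$ depend only on $B$ and $\beta$. Terms $O(\cdot)$ and $o(\cdot)$ may also depend on $\delta$.

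The function $\Psi$ is convex on $(s_{m+1},\infty)$, with $2\Psi'(v)=1-\frac\beta n\tr(v-K')^{-1}\le1$. Its minimizer $v_0$ is at most $s_{m+1}+\beta$. Also $2\Psi(v)\ge v-\beta-\beta\log(v/\beta)\ge0$, so $J_l\ge0$. Set
\[
v_l=\max\{s_l+\delta,v_0\},\qquad C_l=\beta(v_l-K')^{-1},\qquad p_l=1-\tfrac1n\tr C_l=2\Psi'(v_l).
\]
Then $v_1\ge\dots\ge v_m$, and
\begin{equation}\label{eq:prelim}
J_l\le\Psi(v_l)\le J_l+\delta,\qquad 0\le p_l\le1,\qquad p_l(v_l-s_l)\le\delta,\qquad \delta\preceq v_l-K'\preceq B+\beta+1 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

The following bound is a form of the known asymptotics \cite{gm,gh,hk}. We prove the version needed here.

\begin{lemma}\label{lem:sph}
Let $U$ be uniform among the $n\times m$ matrices with orthonormal columns, and let $\mathcal I=\E_U\exp(\frac n{2\beta}\tr U^\top KU)$. Then $\log\mathcal I\le\frac n\beta\sum_l\Psi(v_l)+O(m^2\log n)$.
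\end{lemma}

\begin{proof}
Let $\Pi$ project onto the span of $u_1,\dots,u_m$, and put $K_l=K'+s_l\Pi\preceq s_l$. Choose an orthogonal $m\times m$ matrix $\Omega$ that diagonalizes $U^\top\Pi U$, with eigenvalues in decreasing order. By von Neumann's trace inequality, the columns $y_l$ of $U\Omega$ satisfy
\[
\tr U^\top KU\le\sum_l y_l^\top K_ly_l .
\]
The orthogonal group has a $1/n$-net of size at most $(3n)^{m^2}$ in operator norm. Moving $\Omega$ to the net changes the right side by $O(m/n)$. For each fixed $\Omega$, the matrix $U\Omega$ is uniform. Summing over the net gives
\[
\mathcal I\le e^{O(m^2\log n)}\,\E\exp\Big(\frac n{2\beta}\sum_ly_l^\top K_ly_l\Big),
\]
where $(y_l)$ is now a uniform orthonormal frame.

Given $y_1,\dots,y_{l-1}$, the vector $y_l$ is uniform on the unit sphere of a subspace of dimension $N=n-l+1$. Let $A$ be the compression of $v_l-K_l$ to this subspace. Its eigenvalues lie in $[\delta,B+\beta+1]$, so interlacing gives $\log\det A=\log\det(v_l-K')+O(m)$. For $t>0$ we have $e^{-nt/(2\beta)}\le(\beta/(et))^{N/2}$. Computing a Gaussian integral in polar coordinates gives $\E(y_l^\top Ay_l)^{-N/2}=(\det A)^{-1/2}$. The conditional expectation of the $l$-th factor is therefore at most
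\[
e^{nv_l/(2\beta)}(\beta/e)^{N/2}(\det A)^{-1/2}=\exp\Big(\frac n\beta\Psi(v_l)+O(m)\Big).
\]
Apply this for $l=m,m-1,\dots,1$.
\end{proof}

Take any VAE and let
\[
G=D_0-D-\beta R=\Eh\big[x^\top f-\tfrac12|f|^2\big]-\beta R .
\]
We must bound $G$ from above. Since $J_l\ge0$, we may assume $G\ge0$.

\paragraph{Step 1: discretization.}
Write $f=T\psi$, where $T\in\R^{d\times m}$ has orthonormal columns. Since $\Eh|T^\top x|^2\le mB$ and $G\ge0$, Cauchy--Schwarz gives $\Eh|\psi|^2\le4mB$. Round each coordinate of $\psi/\delta$ toward zero to obtain $w\in\mathbb Z^m$. Then
\begin{equation}\label{eq:round}
G\le\Eh\big[\delta x^\top Tw-\tfrac12\delta^2|w|^2\big]-\beta R+C\delta m,
\qquad \Eh\|w\|_1^2\le\frac{4Bm^2}{\delta^2}.
\end{equation}
Let $\nu_\mu$ and $\nu$ be the laws of $w$ under $q(\cdot|x_\mu)$ and $p$. By data processing, $\frac1n\sum_\mu\KL[\nu_\mu\|\nu]\le R$.

\paragraph{Step 2: a small family of priors.}
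Let $\mathcal A=\{w\in\mathbb Z^m:\|w\|_1\le m/\delta^3\}$. The function $\pi_0(w)=3^{-m}2^{-\|w\|_1}$ is a probability on $\mathbb Z^m$. Hence $|\mathcal A|\le3^m2^{m/\delta^3}=n^{o(1)}$, where we use $m=o(\log n)$. Let $\pi$ be the normalization of
\[
\mathbf 1_{\mathcal A}(w)\frac{\lceil n\nu(w)\rceil}n+\delta\pi_0(w).
\]
This measure has mass at most $1+2\delta$ for large $n$. Therefore
\[
\log\frac{\nu(w)}{\pi(w)}\le2\delta+\mathbf 1_{\{w\notin\mathcal A\}}\big(\log(1/\delta)+2\|w\|_1\big).
\]
By Eq.~\eqref{eq:round}, $\Eh\mathbf 1_{\{w\notin\mathcal A\}}\le4B\delta^4$ and $\Eh[\|w\|_1\mathbf 1_{\{w\notin\mathcal A\}}]\le4B\delta m$. It follows that
\begin{equation}\label{eq:kl}
\frac1n\sum_\mu\KL[\nu_\mu\|\pi]\le R+C\delta m .
\end{equation}
The prior $\pi$ belongs to a deterministic family of at most $(n+1)^{|\mathcal A|}=e^{o(n)}$ elements.

\paragraph{Step 3: first moment.}
Let $\Phi\in\mathbb Z^{n\times m}$ have rows $w_\mu$, and let $P_\Phi$ project onto its column span. Then
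\[
\sum_\mu\big[\delta x_\mu^\top Tw_\mu-\tfrac12\delta^2|w_\mu|^2\big]
=\tfrac12\|X\|_F^2-\tfrac12\|X-\delta\Phi T^\top\|_F^2\le\tfrac n2\tr P_\Phi K .
\]
Draw the rows independently from the $\nu_\mu$. Eqs.~\eqref{eq:round} and \eqref{eq:kl} and the Gibbs variational inequality give
\[
G\le\frac\beta n\log Z_\pi+C\delta m,\qquad
Z_\pi=\E_{\Phi\sim\pi^{\otimes n}}\exp\Big(\frac n{2\beta}\tr P_\Phi K\Big).
\]
The law of $X$ is invariant under left multiplication by orthogonal matrices. Thus, given its spectrum, $K$ is uniformly rotated. Since $K\succeq0$ and $P_\Phi$ has rank at most $m$, the conditional mean of $Z_\pi$ is at most $\mathcal I$ for each fixed $\pi$. By Markov's inequality and a union bound, with probability tending to one, $Z_\pi\le e^{\delta n}\mathcal I$ for the whole family. On this event, Lemma~\ref{lem:sph} and Eq.~\eqref{eq:prelim} give
\[
G\le\sum_lJ_l+C\delta m+o(1)
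\]
for all VAEs simultaneously. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}

The first lemma provides a sparse set to which any vector can be rounded with a nearly centered and nearly isotropic error.

\begin{lemma}\label{lem:code}
Let $m$ exceed an absolute constant, and let $\mathcal G$ be a finite nonempty set of positive diagonal $m\times m$ matrices. There is a countable set $\Lambda\subset\R^m$ with the following properties.
\begin{enumerate}
\item[(a)] For every $a\in\R^m$ there is a random $y\in\Lambda$ such that $e=y-a$ satisfies $|e|\le2\sqrt m$ and $|\E e|\le1/m$, and all entries of $\mathrm{Cov}(e)-I$ are at most $m^{-2}$ in absolute value.
\item[(b)] $\mathcal Z:=\sum_{\Gamma\in\mathcal G}\sum_{y\in\Lambda}(\det\Gamma)\exp(-|\Gamma y|^2/2)\le|\mathcal G|\,m^{14}\exp(-m/2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the centered ball of radius $\sqrt{m+2}$. Its uniform law has covariance $I$, and Stirling's formula gives $\mathrm{vol}\,\mathcal B\ge(2\pi e)^{m/2}/m$. Take a Poisson process of intensity $m^{12}/\mathrm{vol}\,\mathcal B$ on $[0,m)^m$, and let $\Lambda$ be its periodic extension.

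The grid $m^{-2}\mathbb Z^m$ has $m^{3m}$ points modulo the period. Fix one of them, $a_0$. The ball is smaller than the period, so the number of points of $\Lambda$ in $a_0+\mathcal B$ is Poisson with mean $m^{12}$. Given their number, these points are independent and uniform. By a Poisson tail bound and Hoeffding's inequality, the following holds outside an event of probability $\exp(-cm^4)$, with $c>0$ absolute: there are at least $m^{12}/2$ points, and their empirical first and second moments about $a_0$ are entrywise within $m^{-3}$ of $0$ and $I$.

By a union bound, this holds at all grid points with probability tending to one. Given $a$, take a nearest grid point $a_0$, so that $|a-a_0|\le m^{-3/2}$. Letting $y$ be uniform on $\Lambda\cap(a_0+\mathcal B)$ proves (a).

Finally, $\E\mathcal Z=|\mathcal G|\,m^{12}(2\pi)^{m/2}/\mathrm{vol}\,\mathcal B\le|\mathcal G|\,m^{13}\exp(-m/2)$. So (b) holds with probability at least $1-1/m$.
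\end{proof}

The second lemma turns a list of reconstructions into a VAE.

\begin{lemma}\label{lem:enc}
Let $m\ge24$. Let $\hat x_1,\dots,\hat x_n$ lie in an $m$-dimensional subspace, with $\frac1n\sum_\mu|\hat x_\mu|^2=O(m)$, and let $H$ be the entropy of their empirical law. Some VAE of width $m$ with a diagonal Gaussian encoder satisfies
\[
D+\beta R\le\frac1{2n}\sum_\mu|x_\mu-\hat x_\mu|^2+\beta\big[H+\log(m(1+H))+1\big]+O(me^{-m/2}).
\]
\end{lemma}

\begin{proof}
Let the distinct values $\hat x^{(j)}$ have frequencies $\pi_j$. Partition $[0,1]$ into intervals $I_j$ of lengths $\pi_j$. Set $f(z)=\hat x^{(j)}$ if $z_1\in I_j$, and $f(z)=0$ if $z_1\notin[0,1]$. Put $t_j=m(1+\log(1/\pi_j))$. For a sample in class $j$, let $z_1$ be Gaussian, centered at the midpoint of $I_j$, with standard deviation $\pi_j/t_j$. The other coordinates follow the prior. The KL divergence is at most $1+\log(t_j/\pi_j)$, so Jensen's inequality bounds $R$ by the bracket.

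The probability of leaving $I_j$ is at most $2e^{-t_j^2/8}\le e^{-m}$. The density outside $I_j$ is at most $(t_j/\pi_j)e^{-t_j^2/8}\le e^{-m}$, since $1/\pi_j\le e^{t_j}$. Hence
\[
\Eh|f(z)-\hat x_\mu|^2\le4e^{-m}\sum_j\pi_j|\hat x^{(j)}|^2=O(me^{-m}).
\]
The projection of the data onto the subspace has mean square at most $mB$. Cauchy--Schwarz then bounds the change in distortion by $O(me^{-m/2})$. If several samples coincide, give all of them the best of their encoders, so that $q$ is a function of $x$.
\end{proof}

\paragraph{Step 1: scales.}
Let $C_l=L_lL_l^\top$ be the Cholesky factorization, with $L_l$ lower triangular. The number $(L_l)_{\mu\mu}^2$ is the minimum of $a^\top C_la$ over vectors $a$ with $a_\mu=1$ and $a_\nu=0$ for $\nu>\mu$. It therefore lies in $[\beta/(B+\beta+1),\beta/\delta]$. It is nondecreasing in $l$, because $C_1\preceq\dots\preceq C_m$.

Round $(L_l)_{\mu\mu}$ down to a number $\sigma_{\mu l}\in\exp(\delta\mathbb Z)$, and put $\Gamma_\mu=\diag(\sigma_{\mu1},\dots,\sigma_{\mu m})$. These diagonals are monotone and take $O(1)$ values. Hence $\mathcal G=\{\Gamma_\mu:\mu\le n\}$ has $m^{O(1)}$ elements. Rescale the columns of $L_l$ to obtain $\tilde L_l$ with diagonal $(\sigma_{\mu l})_\mu$. With $\tilde C_l=\tilde L_l\tilde L_l^\top$,
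\begin{equation}\label{eq:scales}
e^{-2\delta}C_l\preceq\tilde C_l\preceq C_l,\qquad
\sum_\mu\log\det\Gamma_\mu\ge\frac12\sum_l\log\det C_l-\delta nm .
\end{equation}

\paragraph{Step 2: sequential rounding.}
Fix $\Lambda$ from Lemma~\ref{lem:code}. For $\mu=1,\dots,n$ in turn, define $\zeta_\mu\in\R^m$ by
\[
\zeta_{\mu l}=\sqrt{np_l}\,(u_l)_\mu+\sum_{\nu<\mu}(\tilde L_l)_{\mu\nu}e_{\nu l}.
\]
Apply Lemma~\ref{lem:code}(a) to $\Gamma_\mu^{-1}\zeta_\mu$, with fresh randomness, to obtain $y_\mu\in\Lambda$ and the error $e_\mu$. Let $\Phi$ have rows $\phi_\mu=\Gamma_\mu y_\mu=\zeta_\mu+\Gamma_\mu e_\mu$. Its $l$-th column is
\[
\sqrt{np_l}\,u_l+\tilde L_le^l,\qquad e^l=(e_{\mu l})_{\mu\le n}.
\]

\paragraph{Step 3: quadratic forms.}
We claim that for $A\in\{I,K\}$, in operator norm,
\begin{equation}\label{eq:gram}
\tfrac1n\Phi^\top A\Phi=\diag\big(p_lu_l^\top Au_l+\tfrac1n\tr A\tilde C_l\big)_{l\le m}+o(1).
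\end{equation}
Let $\tilde e_\mu$ be $e_\mu$ minus its conditional mean given the past, and let $\Sigma^\mu$ be its conditional covariance. The $\tilde e_\mu$ are martingale differences with $|\tilde e_\mu|\le3\sqrt m$. In particular $\E(a^\top\tilde e^l)^2\le2|a|^2$ for deterministic $a$.

For a deterministic matrix $Y$ with $\|Y\|=O(1)$, the difference $(\tilde e^l)^\top Y\tilde e^j-\sum_\mu Y_{\mu\mu}\Sigma^\mu_{lj}$ is the sum of the martingale differences
\[
Y_{\mu\mu}(\tilde e_{\mu l}\tilde e_{\mu j}-\Sigma^\mu_{lj})
+\tilde e_{\mu l}\sum_{\nu<\mu}Y_{\mu\nu}\tilde e_{\nu j}
+\tilde e_{\mu j}\sum_{\nu<\mu}Y_{\nu\mu}\tilde e_{\nu l}.
\]
Each has second moment $O(m)$. Thus $\frac1n(\tilde e^l)^\top Y\tilde e^j$ differs from $\mathbf 1_{\{l=j\}}\frac1n\tr Y$ by $O(m^{-2}+\sqrt{m/n})$ in $L^2$.

Take $Y=\tilde L_l^\top A\tilde L_j$. The cross terms with the vectors $u_l$ are $O(n^{-1/2})$ in $L^2$. With $\tilde e$ in place of $e$, the error in Eq.~\eqref{eq:gram} therefore has Frobenius norm $O(1/m+m^{3/2}/\sqrt n)=o(1)$ in $L^2$. Restoring the conditional means changes $\Phi$ by $O(\sqrt n/m)$ in Frobenius norm. This proves the claim, and we fix a realization satisfying it.

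\paragraph{Step 4: distortion.}
Eqs.~\eqref{eq:scales} and \eqref{eq:gram} give $\Phi^\top\Phi/n\preceq1+o(1)$. Put $W=X^\top\Phi/n$ and $\hat x_\mu=W\phi_\mu$, so that $\|W\|_F^2=\frac1n\tr\Phi^\top K\Phi=O(m)$. We have $K\succeq K'$ and $\frac1n\tr K'C_l=v_l(1-p_l)-\beta$. Together with Eq.~\eqref{eq:prelim}, this gives
\[
\|W\|_F^2\ge\sum_l\big[p_ls_l+e^{-2\delta}(v_l(1-p_l)-\beta)\big]-o(m)\ge\sum_l(v_l-\beta)-C\delta m-o(m).
\]
Consequently,
\begin{equation}\label{eq:dist}
D_0-\frac1{2n}\sum_\mu|x_\mu-\hat x_\mu|^2=\|W\|_F^2-\frac{\tr(W^\top W\Phi^\top\Phi)}{2n}
\ge\frac12\sum_l(v_l-\beta)-C\delta m-o(m).
\end{equation}

\paragraph{Step 5: rate.}
Give the pair $(\Gamma,y)\in\mathcal G\times\Lambda$ the probability $(\det\Gamma)\exp(-|\Gamma y|^2/2)/\mathcal Z$. The point $\hat x_\mu$ is a function of $(\Gamma_\mu,y_\mu)$, and entropy is at most cross-entropy. So the empirical entropy of the $\hat x_\mu$ satisfies
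\[
H\le\frac{\tr\Phi^\top\Phi}{2n}-\frac1n\sum_\mu\log\det\Gamma_\mu+\log\mathcal Z
\le\frac1{2n}\sum_l\log\det\frac{v_l-K'}\beta+\delta m+o(m).
\]
The second inequality uses Eq.~\eqref{eq:scales} and $\log\mathcal Z\le-m/2+O(\log m)$. Lemma~\ref{lem:enc} and Eq.~\eqref{eq:dist} now give
\[
F_m\le-\sum_l\Psi(v_l)+C\delta m+o(m)\le-\sum_lJ_l+C\delta m+o(m).
\]
Letting $\delta\to0$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:scm}}\label{app:scm}

\paragraph{Spectrum.}
Put $c=\rho+\eta$ and $\xi=XW^*$. Then $K=K_0+\xi\xi^\top/n$, where $K_0=X(I-P)X^\top/n$ is a white Wishart matrix. The matrix $\xi$ is independent of $K_0$ and has i.i.d.\ $\mathcal N(0,c)$ entries.

We use the Marchenko--Pastur theorem and the convergence of the largest eigenvalue \cite{bs}. In our notation they state that the spectral law of $K_0$ tends to a law $\varrho$ with right edge $v(b_e)=\eta(1+\alpha^{-1/2})^2$, that $\|K_0\|\to v(b_e)$, and that
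\begin{equation}\label{eq:mp}
\int\frac{\varrho(ds)}{v(b)-s}=\frac1b\qquad(b>b_e).
\end{equation}
Note that $v'(b)=1-\eta^2/(\alpha(b-\eta)^2)$ vanishes at $b_e$ and is positive beyond it.

We locate the outliers as in \cite{bgn}. For fixed $b>b_e$, the number of eigenvalues of $K$ above $v(b)$ equals the number of eigenvalues of $\xi^\top(v(b)-K_0)^{-1}\xi/n$ above $1$. The entries of this matrix have variance $O(1/n)$ given $K_0$. As $k^*=o(\sqrt n)$, it equals $(c/b)I+o(1)$ in operator norm. Using also $K\succeq K_0$, we obtain, uniformly over $l\le m$ for any $m=o(n)$,
\begin{equation}\label{eq:bbp}
s_l\to v(\max\{b_e,c\})\quad(l\le k^*),\qquad s_l\to v(b_e)\quad(l>k^*).
\end{equation}
In particular $s_1$ is bounded, as Assumption~\ref{asm} requires.

\paragraph{Optimal value.}
Integrating Eq.~\eqref{eq:mp} against $v'(b)\,db$, and fixing the constant at $b=\infty$, gives
\[
\int\log\frac{v(b)-s}\beta\,\varrho(ds)=2r(b).
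\]
Since $K'-K_0$ has rank $o(n)$, the function $\Psi(v(b))$ is uniformly close to
\[
\psi(\beta,b)=\tfrac12(v(b)-\beta)-\beta r(b)
\]
on the range $s_l+\delta\le v(b)\le B+\beta+1$. Its derivatives are
\[
\partial_b\psi=\tfrac12(1-\beta/b)\,v'(b),\qquad\partial_\beta\psi=-r(b).
\]
Thus $\psi$ decreases in $b$ for $b<\beta$ and increases for $b>\beta$. By Eqs.~\eqref{eq:prelim} and \eqref{eq:bbp}, $J_l$ tends to $\psi(\beta,b_1)$ for $l\le k^*$ and to $\psi(\beta,b_0)$ otherwise.

\paragraph{Summary statistics.}
Replace each sample $x$ by $x+(\gamma-1)Px$, with $\gamma$ near $1$. This is an SCM with $c$ replaced by $\gamma^2c$. By Theorem~\ref{thm:main}, the corresponding value of $-F_m/m$ tends to
\[
g(\beta,\gamma)=\kappa\,\psi(\beta,\max\{\beta,b_e,\gamma^2c\})+(1-\kappa)\,\psi(\beta,\max\{\beta,b_e\}).
\]
This function is differentiable, because every tie in a maximum occurs at $b=\beta$ or $b=b_e$, where $\partial_b\psi=0$.

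Take a VAE that is near-optimal at $(\beta,1)$. Keep its decoder and the latent law assigned to each index $\mu$. The samples are almost surely distinct, so this defines a competitor at any $(\beta',\gamma)$. Hence
\[
(\gamma-1)\,\Eh[x^\top Pf]-(\beta'-\beta)R\le m\,[g(\beta',\gamma)-g(\beta,1)]+o(m).
\]
Approaching $(\beta,1)$ from both sides in each variable gives $R/m\to-\partial_\beta g$, which is the stated rate, and
\[
\frac1m\Eh[x^\top Pf]\to\partial_\gamma g=\kappa\,(c-\beta)_+\Big(1-\frac{\eta^2}{\alpha\rho^2}\Big)_+ .
\]

Next let $A\in\{I,P\}$. Replacing $f$ by $(I+\epsilon A)f$ preserves the width and the rate. It lowers $D$ by $\epsilon\,\Eh[x^\top Af]-(\epsilon+\epsilon^2/2)\Eh|Af|^2$. This is at most $o(m)$ for every fixed $\epsilon$ of either sign, and $Q=O(m)$. Therefore $\Eh|Af|^2=\Eh[x^\top Af]+o(m)$. For $A=P$ this gives the limit of $M$. For $A=I$ it gives $D_0-D=Q/2+o(m)$. The limit of $Q$ then follows from $(D_0-D)/m\to g-\beta\,\partial_\beta g$.

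Finally, given $X$, the vectors $\sqrt\rho\,W^*c_\mu-(\rho/c)Px_\mu$ are independent and centered, with covariance at most $\rho I$. Their contribution to $\Eh[f^\top\sqrt\rho\,W^*c_\mu]$ has conditional variance at most $\rho Q/n\to0$. Since $\Eh|c_\mu|^2=k^*+o(1)$, expanding the square proves Eq.~\eqref{eq:den}. \qed

\subsection{Proof of Theorem~\ref{thm:lin}}

\paragraph{Part (i).}
Let $q_l=|w_l|^2$. The optimal encoder variances are $\Delta_{ll}=\beta/(\beta+q_l)$. With this choice, twice the objective minus $2D_0$ equals
\[
-2\tr W^\top SV+\tr\big[(W^\top W+\beta)V^\top SV\big]+\tau\|V\|_F^2+\tau\|W\|_F^2+\beta\sum_l\log(1+q_l/\beta).
\]
All terms but the last are invariant under a common right rotation of $W$ and $V$. By Hadamard's inequality, diagonalizing $W^\top W$ strictly lowers the last term unless the columns are already orthogonal. We may therefore write $w_l=\sqrt{q_l}\,y_l$ with orthonormal $y_l$. The optimal $l$-th column of $V$ is $((q_l+\beta)S+\tau)^{-1}Sw_l$, with a pseudoinverse if needed. The expression becomes
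\[
\sum_ly_l^\top h(q_l,S)y_l\ \ge\ \sum_ly_l^\top h_*(S)y_l\ \ge\ \sum_{l\le k}h_*(s_l).
\]
The last step is Ky Fan's principle, since $h_*$ is nonincreasing. The stated weights attain equality.

Conversely, consider a minimizer and a column with $q_l>0$. Then $q_l$ minimizes $h(\cdot,s)$ for every eigenvalue $s$ on which $y_l$ has weight. The derivative
\[
\partial_qh=\tau+\frac\beta{q+\beta}-\frac{s^2(\beta s+\tau)}{((q+\beta)s+\tau)^2}
\]
is strictly decreasing in $s$. So there is only one such $s$, and $y_l$ is an eigenvector. If $s<s_k$, then $h(q_l,s)>h(q_l,s_k)\ge h_*(s_k)$. The other columns contribute at least $\sum_{j<k}h_*(s_j)$, which contradicts optimality. Hence the nonzero columns lie along distinct vectors among $a_1,\dots,a_k$. Equality forces $h_*(s_j)=0$ for each unused $j\le k$, so that $q=0$ is a minimizer there.

\paragraph{Part (ii).}
The sign of $\partial_qh$ is that of the left side of Eq.~\eqref{eq:cubic} minus the right side. With $t=q+\beta$, the left side is
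\[
\tau(st+\tau)^2+\beta(s^2t+2s\tau+\tau^2/t).
\]
For $s>0$ this is strictly convex in $t$ if $\tau>0$, and linear and increasing if $\tau=0$. So $h(\cdot,s)$ has at most one positive local minimum, located at the largest root. Since $h(q,s)$ is strictly decreasing in $s$ for $q>0$, the description of $q(s)$ follows.

Next, $\partial_qh(0,s)$ has the sign of $s_0-s$. At $s=s_0$, the slope of the convex function above at $t=\beta$ has the sign of $\beta(1+2\tau)s_0-\tau$. If the slope is nonnegative, $0$ is the unique minimizer at $s_0$. Then $s_c=s_0$, and uniqueness gives continuity. If the slope is negative, then $h_*(s_0)<0$, so $s_c<s_0$. In that case $\partial_qh(0,s_c)>0$, and positive minimizers stay away from $0$ as $s\downarrow s_c$.

\paragraph{Part (iii).}
The eigenvalue limits are Eq.~\eqref{eq:bbp}, and the minimizer is continuous in $(s,\tau)$ wherever it is unique. For the eigenvectors, consider the sum of the $l$ largest singular values of $X(I+(\gamma-1)P)/\sqrt n$. It is convex in $\gamma$, with derivative $\sum_{j\le l}\sqrt{s_j}\,|Pa_j|^2$ at $\gamma=1$. By Eq.~\eqref{eq:bbp}, it converges to a constant plus
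\[
\min(l,k^*)\sqrt{v(\max\{b_e,\gamma^2c\})},
\]
which is differentiable. So the derivatives converge. Taking differences in $l$ gives $|Pa_l|^2\to\omega$ for $l\le k^*$ and $|Pa_l|^2\to0$ for $l>k^*$. \qed

\end{document}
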